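# The Limits of Doubly Robust Alternatives to Two-Stage Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary instrument, the logit-based IV estimator of Chetverikov, Hahn, Liao, and Sheng has a causal interpretation if either a model for the instrument or a model for the reduced form is correct. We determine when any estimator can have such a property. For any finite collection of parametric models, we bound the minimax error from both sides by a finite-dimensional problem without controls, which measures the largest Simpson's paradox that the models allow. For multivalued and multiple instruments, this gives an explicit dichotomy: either a doubly robust estimator converges at the root-$n$ rate, or no procedure recovers even the common sign of all treatment effects. The second case arises with a three-valued instrument. We also show that Simpson's paradox is the only obstruction in arbitrary nonparametric models.

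## 1. Introduction

We consider instrumental variable estimation with controls and heterogeneous treatment effects. There are two usual reasons to trust a parametric adjustment for controls. A *design model* specifies how the instrument depends on them, and an *outcome model* specifies how the reduced form at some baseline does. With constant effects, linearity of either makes 2SLS consistent. With heterogeneous effects, the outcome model is no longer enough, because 2SLS may give negative weight to some effects.

Chetverikov, Hahn, Liao, and Sheng (2023), henceforth CHLS, repair this for a binary instrument. Their logit-based IV estimator converges to a convex combination of complier effects under either a logit design model or a linear outcome model. This raises the question of which instruments and which collections of assumptions admit such an estimator. We answer it with three results, each covering all estimators.

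First, for parametric models the controls drop out of the question. Take a mixture of subpopulations that agree on the features specified by one model and in which all effects are high. Take another that agrees on the features specified by a second model and in which all effects are low. We show that the minimax error is half the largest gap in effects between two such mixtures that look alike in a sample of size $n$. A max-min estimator attains this bound. Since only two models enter at a time, double robustness for every pair of models implies robustness to all of them at once.

Second, we solve the resulting problem for multivalued and multiple instruments. A few linear programs decide whether root-$n$ double robustness is possible, and if it is not, even the sign of the effects cannot be recovered. For example, suppose that the instrument takes values $0,\dots,K$ and that, as in 2SLS, its conditional mean is modeled. Then double robustness is possible if and only if the reduced form is modeled at one or both of every two consecutive values. CHLS is the case $K=1$. Their assumptions have no doubly robust extension to $K\ge2$, although each model alone permits root-$n$ estimation.

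Third, we remove the parametric structure. For an arbitrary model, we give an exact formula for the limit of the minimax error. It vanishes unless the model can reproduce a Simpson's paradox of fixed size independently at arbitrarily many values of the controls.

We use the framework of Imbens and Angrist (1994) and, for multiple instruments, of Mogstad, Torgovitsky, and Walters (2021) and Goff (2024). Blandhol et al. (2022) characterize when 2SLS is causal, and Borusyak and Hull (2024) contrast the weights that arise under design and outcome models. Those results concern given estimators. Robins and Rotnitzky (2001) study the existence of doubly robust estimating functions for a fixed parameter, and Okui et al. (2012) and Han and Wang (2013) construct doubly and multiply robust estimators. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain minimax rates for a constant effect with general nuisance classes, and Hu and Peale (2023) characterize a related learning problem involving two function classes. The conflict that we find between design and outcome models is absent when effects are constant.

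Several of our tools are borrowed. The lower bounds randomize over many values of the controls, as in Robins and Ritov (1997). Describing a minimax error by a modulus goes back to Donoho and Liu (1991), and combining pairwise tests follows Birgé (2006) and Juditsky and Nemirovski (2020). Lemma E.3 adapts an argument of Alon et al. (2021), which Gao et al. (2023) extended to larger alphabets.

Section 2 states the problem and gives an example. Sections 3, 4, and 5 present the three results. Regularity conditions and proofs are collected in the Appendix.

## 2. Causal Interpretation and Simpson's Paradox

In this section, we define the error of an estimator and show how two reasonable models can conflict.

The instrument $Z$ takes values in a finite partially ordered set $(\mathcal Z,\preceq)$ with at least two comparable elements. Leading cases are $\{0,\dots,K\}$ and $\{0,1\}^\ell$ with the coordinatewise order. The treatment is $T=T(Z)\in\{0,1\}$, the outcome is $Y=Y(T)$, and $X\in\mathcal X\subset\mathbb R^{d_X}$ is a vector of controls. We observe $n$ independent copies of $(X,O)$, where $O=(Z,T,Y)$.

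We take $Y(0)$ and $Y(1)$ to be binary, so that $O$ lies in a finite set $\mathcal O$. An outcome in $[0,1]$ can be replaced by $1\{U\le Y\}$ with $U$ independent and uniform, which preserves all conditional means and average effects. We maintain two standard assumptions throughout.

**Assumption 2.1.** $Z\perp(Y(0),Y(1),(T(z))_{z\in\mathcal Z})\mid X$.

**Assumption 2.2.** With probability one, $T(z)\le T(z')$ whenever $z\preceq z'$.

The group of a unit is the upper set $G=\{z:T(z)=1\}$. Never-takers have $G=\emptyset$, always-takers have $G=\mathcal Z$, and all other groups are compliers.

A *state* $q$ is a distribution of $(Z,G,Y(0),Y(1))$ under which $Z$ is independent of the other variables and compliers have positive probability. It describes the population at one value of $X$. Let $\pi_q$ be the law of $Z$, let $Q_q$ be the law of $O$, and define
$$
\mu_q(z)=\mathbb E_q[(Y(T(z)),T(z))],\qquad \Delta_q(G)=\mathbb E_q[Y(1)-Y(0)\mid G].
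$$
We call $\mu_q$ the reduced form. Let $\underline\Delta(q)$ and $\overline\Delta(q)$ be the smallest and largest values of $\Delta_q(G)$ among complier groups of positive probability. For a function $\psi$ on $\mathcal Z$, write $\pi(\psi)=\sum_z\pi(z)\psi(z)$.

A *model* $\mathcal M$ is a non-empty set of Borel maps $x\mapsto q(x)$ from $\mathcal X$ to states. Let $\mathcal P(\mathcal M)$ contain the distributions obtained by combining any such map with any law of $X$. The closure of the set of convex combinations of complier effects is
$$
I(P)=[\underline b,\overline b]=\big[\operatorname{ess\,inf}\underline\Delta(q(X)),\ \operatorname{ess\,sup}\overline\Delta(q(X))\big].
$$
As in CHLS, we let the weights be arbitrary and let them depend on which assumption is true. Fix $\alpha\in(0,1/4]$ and define the minimax error
$$
R_n(\mathcal M)=\inf\Big\{\rho\ge0:\ \text{some }\widehat\beta\text{ satisfies }\sup_{P\in\mathcal P(\mathcal M)}P\big(\operatorname{dist}(\widehat\beta,I(P))>\rho\big)\le\alpha\Big\}.
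$$
This is also the smallest half-length of a fixed-length confidence interval for some convex combination of effects.

The criterion is uniform because the purpose of double robustness is protection against whatever the unmodeled functions may be. Nonparametric estimators can be consistent at each fixed distribution without giving that protection at any sample size. Remark 4.1 restates our negative result in terms of probability limits.

**Example 2.1.** Let $\mathcal Z=\{0,1,2\}$, with the four groups equally likely. Always-takers have mean treated outcome $1/2+4a$, all other groups have mean untreated outcome $1/2$, and all groups have effect $\Delta$. The mean of $Y$ given $Z=z$ is then $1/2+a+\Delta z/4$. Each population below consists of two equally frequent states.

| Population | Law of $Z$ | $a$ | $\Delta$ |
|---|---|---|---|
| I | $(0.10,\,0.80,\,0.10)$ | $0$ | $0.20$ |
| I | $(0.10,\,0.10,\,0.80)$ | $0$ | $0.01$ |
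| II | $(0.03,\,0.59,\,0.38)$ | $0.085$ | $-7/300$ |
| II | $(0.17,\,0.31,\,0.52)$ | $-0.015$ | $-7/300$ |

In Population I, the reduced form at $z=0$ does not depend on $X$, and all effects are positive. In Population II, $\mathbb E[Z\mid X]=1.35$, and all effects are negative. In both, the law of $Z$ is $(0.10,0.45,0.45)$, and $\mathbb E[(Y-1/2)1\{Z=z\}]$ equals $0$, $0.020125$, and $0.007$ for $z=0,1,2$. The two laws of $(Z,T,Y)$ therefore coincide. If the states are scattered finely over $\mathcal X$, observing $X$ does not help to tell the populations apart.

## 3. Max-Min IV Estimator

In this section, we show that reversals like Example 2.1 determine the minimax error for every collection of parametric models.

Such a model specifies some features of $q(x)$ and leaves the others free. Let a *label* $t\in\mathcal T$ record which features are specified and what values they take. Let $\mathcal Q_t$ be the set of states consistent with $t$.

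**Assumption 3.1.** There are maps $t_\theta:\mathcal X\to\mathcal T$, indexed by a finite-dimensional parameter $\theta\in\Theta$, such that
$$
\mathcal M=\{q(\cdot):\text{ for some }\theta\in\Theta,\ q(x)\in\mathcal Q_{t_\theta(x)}\text{ for all }x\}.
$$

A finite union of such models has the same form, since one coordinate of $\theta$ can select the model. We do not assume that $\theta$ is identified or that $\Theta$ is compact. For lower bounds only, we require that the models contain intercepts.

**Assumption 3.2.** The set $\mathcal X$ is infinite, and for each $t$ with $\mathcal Q_t\ne\emptyset$ there is $\theta$ with $t_\theta\equiv t$.

Define
$$
\mathcal C^+(t,b)=\operatorname{conv}\{Q_q:q\in\mathcal Q_t,\ \underline\Delta(q)\ge b\},\qquad
\mathcal C^-(t,b)=\operatorname{conv}\{Q_q:q\in\mathcal Q_t,\ \overline\Delta(q)\le b\}.
$$
The *Simpson modulus* $\omega(\varepsilon)$ is the supremum of all $\delta>0$ for which there are labels $t,t'$, a number $b$, and laws
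$$
Q^+\in\mathcal C^+(t,b+\delta),\qquad Q^-\in\mathcal C^-(t',b),\qquad \|Q^+-Q^-\|_1\le\varepsilon. \tag{3.1}
$$
We set $\omega(\varepsilon)=0$ if there is no such $\delta$. The modulus involves neither the controls nor the functional forms $t_\theta$.

**Algorithm 3.1 (Max-Min IV Estimator).** Given $\varepsilon\in(0,1]$ and $\delta>\omega(\varepsilon)$:

1. For each $(t,t',c)$, choose $\varphi_{t,t',c}:\mathcal O\to[-2,2]$ with mean at least $\varepsilon/2$ under every law in $\mathcal C^+(t,c+\delta/2)$ and at most $-\varepsilon/2$ under every law in $\mathcal C^-(t',c-\delta/2)$.
2. Compute
$$
S(c)=\sup_{\theta\in\Theta}\inf_{\vartheta\in\Theta}\frac1n\sum_{i=1}^n\varphi_{t_\theta(X_i),t_\vartheta(X_i),c}(O_i).
$$
3. Report $\widehat\beta=\sup\{c\in[-1,1]:S(c)>0\}$, or $-1$ if this set is empty.

The functions in Step 1 exist by Lemma E.1, and the proof below specifies their selection. The estimator does not try to find the correct parameter. It uses the fact that the correct parameter is available to both the supremum and the infimum.

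**Theorem 3.1.** *Suppose that Assumption 3.1 and regularity condition A.1 hold.*

*(i) There is a constant $C$, not depending on $n$, such that for all $n\ge C^2$,*
$$
R_n(\mathcal M)\le\tfrac12\,\omega(C/\sqrt n).
$$
*Algorithm 3.1 with $\varepsilon=C/\sqrt n$ has error at most $\delta/2$ with probability at least $1-\alpha$.*

*(ii) Under Assumption 3.2, $R_n(\mathcal M)\ge\frac12\omega(1/(2n))$. If also $Q_q(o)\ge\kappa>0$ for all $o$ and all $q\in\bigcup_t\mathcal Q_t$, then*
$$
R_n(\mathcal M)\ge\tfrac12\,\omega\big(\sqrt{\kappa/(8n)}\big).
$$
*Both lower bounds remain valid if $X$ has any given, known, non-atomic law.*

Under these assumptions, uniform consistency is possible exactly when $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. With probabilities bounded away from zero, the two bounds differ only in the constant inside $\omega$, and the root-$n$ rate is attainable exactly when $\omega(\varepsilon)=O(\varepsilon)$.

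**Remark 3.1.** Condition (3.1) involves two labels. The modulus of a finite union of models is therefore the largest modulus of a union of two of them. Triple or higher robustness faces no obstacle beyond those facing double robustness. ∎

## 4. Multivalued and Multiple Instruments

In this section, we evaluate the modulus for design and outcome models and determine how far the CHLS result extends.

We restrict all states to the set $\mathcal Q^\kappa$ on which $\pi_q(z)\ge\kappa$ for all $z$ and $\mathbb E_q[T(z')-T(z)]\ge\kappa$ for all $z\prec z'$.

Let $V$ be a linear space of functions on $\mathcal Z$ that contains the constants. A *design model* gives a parametric form for $\mathbb E[\psi(Z)\mid X]$ for all $\psi\in V$. The model behind 2SLS has $V=\operatorname{span}\{1,z\}$.

Let $\mathcal S_1,\dots,\mathcal S_r$ be non-empty subsets of $\mathcal Z$. An *outcome model* gives parametric forms for baselines $m_1(x),\dots,m_r(x)$, where
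$$
m_j(x)=\sum_{z\in\mathcal S_j}s_j(z,x)\,\mu_{q(x)}(z)
$$
for some unknown probability weights $s_j(\cdot,x)$.

**Assumption 4.1.** Either $r=1$, or $\mathcal S_j=\{a_j\}$ with $a_1\prec\dots\prec a_r$.

The basic outcome model of CHLS has $r=1$ and $\mathcal S_1=\{0\}$. Their relaxed model, with an unknown mixing weight, has $\mathcal S_1=\mathcal Z$. For a totally ordered instrument, Assumption 4.1 allows the reduced form to be modeled at any set of values.

Let $\mathcal M^\kappa$ be a union of finitely many design and outcome models, with at least one of each. Define
$$
\mathcal U_j=\{z:z\succeq z'\text{ for all }z'\in\mathcal S_j\},\qquad 
\mathcal D_j=\{z:z\preceq z'\text{ for all }z'\in\mathcal S_j\},
$$
and put $\mathcal D_0=\mathcal U_{r+1}=\emptyset$. We say that $V$ *splits* a pair $(\mathcal U,\mathcal D)$ if some $\psi\in V$ satisfies
$$
\{\psi>0\}\subset\mathcal U,\qquad\{\psi<0\}\subset\mathcal D,
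$$
and is non-zero at some point outside $\mathcal U\cap\mathcal D$. Checking this is a linear program.

**Theorem 4.1.** *Suppose that Assumption 4.1 and regularity condition A.1 hold. Consider the $2r+1$ pairs*
$$
(\mathcal U_{j+1},\mathcal D_j),\quad j=0,\dots,r,\qquad\text{and}\qquad(\mathcal U_j,\mathcal D_j),\quad j=1,\dots,r.
$$

*(i) If $V$ splits all of them, then $\omega(\varepsilon)\le4\varepsilon/\kappa^3$ and $R_n(\mathcal M^\kappa)=O(n^{-1/2})$ for every $\kappa>0$.*

*(ii) Otherwise, under Assumption 3.2, there are $\kappa_0,\delta_0>0$ such that $R_n(\mathcal M^\kappa)\ge\delta_0$ for all $n$ and all $\kappa\le\kappa_0$. Moreover, suppose it is known that the average effects of all groups at all $x$ are either all at least $\delta_0$ or all equal to $-\delta_0$. At every sample size, every rule for deciding between these two cases has worst-case error probability at least $1/2$.*

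Part (ii) includes the effects of always-takers and never-takers, so allowing weights on these groups does not help. It also holds if the $s_j$ are known, constant in $x$, and strictly positive on $\mathcal S_j$. We say that *double robustness is possible* in case (i).

**Corollary 4.1.** *Let $\mathcal Z=\{0,\dots,K\}$, and suppose that the design models specify the first $k\ge1$ conditional moments of $Z$.*

*(a) With one baseline, double robustness is possible if and only if*
$$
k\ge\max\{\max\mathcal S_1,\ K-\min\mathcal S_1\}.
$$

*(b) With baselines at $a_1<\dots<a_r$, let $g_j=a_{j+1}-a_j-1$. Double robustness is possible if and only if $k\ge a_1$, $k\ge K-a_r$, and $k\ge2\lfloor g_j/2\rfloor+1$ for $1\le j<r$. For $k=1$, this says that no two consecutive values of $Z$ both lack a baseline.*

Under either outcome model of CHLS, part (a) requires $k\ge K$, which means modeling the entire conditional law of $Z$. The conditional mean does this only for a binary instrument. Each model alone still permits root-$n$ estimation. For the design model, apply part (b) with a baseline at every value. For the outcome model, take $k=K$.

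For $K=1$, the corollary adds to the positive results of CHLS. One estimator is root-$n$ causal under any finite list of propensity and baseline models, including nonlinear baselines with unknown mixing weights. CHLS leave that extension for future work. Under our boundedness and overlap conditions, it requires neither an estimate of the weights nor a specification test.

**Corollary 4.2.** *Let $\mathcal Z=\{0,1\}^\ell$ with $\ell\ge2$, and suppose that the design models specify only the conditional mean of each instrument. With one baseline, double robustness is possible if and only if $\ell=2$ and $\mathcal S_1$ is $\{(1,0)\}$ or $\{(0,1)\}$.*

We do not claim that Algorithm 3.1 is easy to compute. In the leading cases, however, the splitting condition points to a simple estimator. Let $r=1$, and suppose that $\mathcal S_1$ has at least two points or consists of a least element of $\mathcal Z$. The condition then says that $V$ contains non-zero, non-proportional functions
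$$
A\ge0\text{ supported on }\mathcal U_1,\qquad B\ge0\text{ supported on }\mathcal D_1. \tag{4.1}
$$
Counting each observation $A(Z)$ times as a one and $B(Z)$ times as a zero produces a binary instrument whose propensity score is determined by the design model. In these cases, therefore, double robustness is possible only when the problem contains a binary one. The CHLS construction then applies with weights.

**Algorithm 4.1 (Weighted Logit-Based IV Estimator).** Let $\Lambda(u)=e^u/(1+e^u)$.

1. Let $\widehat\theta$ maximize $\sum_i\{A(Z_i)\log\Lambda(X_i^\top\theta)+B(Z_i)\log(1-\Lambda(X_i^\top\theta))\}$.
2. Set $W_i=A(Z_i)-(A(Z_i)+B(Z_i))\Lambda(X_i^\top\widehat\theta)$, and report $\sum_iW_iY_i/\sum_iW_iT_i$.

**Corollary 4.3.** *Suppose that $A$ and $B$ are as in (4.1), all states lie in $\mathcal Q^\kappa$, and $\mathbb E[XX^\top]$ is finite and non-singular. If either $m_1(x)$ is linear in $x$ or $\mathbb E[A(Z)\mid X]/\mathbb E[A(Z)+B(Z)\mid X]$ has the logit form, then Algorithm 4.1 converges in probability to a convex combination of complier effects.*

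**Remark 4.1.** Theorem 4.1(ii) also restricts probability limits. Its proof gives two mixtures of states with the same law $Q$ of $O$ and effects of opposite signs. Fix a non-atomic law $P_X$ and a function $U$ such that $U(X)$ is uniform on $[0,1]$. Assign states according to the fractional part of $dU(X)$, in the proportions of either mixture. As $d\to\infty$, the expectation of every integrable function of $(X,O)$ converges to its value under $P_X\otimes Q$. An estimand that is continuous under this convergence, such as a continuous function of finitely many moments, has the same limit along both sequences. It must therefore fall outside $I(P)$ at some fixed $P$ in the model. ∎

**Remark 4.2.** The negative results extend to continuous instruments. Divide an interval into $K+1$ equal bins, let $Z$ be uniform within bins, and let treatment depend only on the bin. The average of a polynomial over a bin is a polynomial of the same degree in the bin index. By Corollary 4.1 with $K=k+1$, modeling $k$ polynomial moments never gives double robustness with a baseline at the lowest value. ∎

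## 5. Arbitrary Models

In this section, we drop Assumption 3.1. A model may now impose any restrictions, including shape restrictions and restrictions linking the instrument to the outcome. Such restrictions limit how freely the state can vary with $x$, so we count the values of $x$ at which a reversal can be arranged independently.

A *reversal of gap $\delta$, size $d$, and tolerance $\varepsilon$* consists of a number $b$, points $x_1,\dots,x_d$ that need not be distinct, and finite non-empty sets $L_i^+,L_i^-$ of laws on $\mathcal O$, with three properties.

1. For each $i$, the convex hulls of $L_i^+$ and $L_i^-$ are within $\ell_1$-distance $\varepsilon$.
2. For every selection $Q_i\in L_i^+$, some $q\in\mathcal M$ has $\|Q_{q(x_i)}-Q_i\|_1\le\varepsilon$ and $\underline\Delta(q(x_i))\ge b+\delta$ for all $i$.
3. For every selection $Q_i\in L_i^-$, some $q\in\mathcal M$ has $\|Q_{q(x_i)}-Q_i\|_1\le\varepsilon$ and $\overline\Delta(q(x_i))\le b$ for all $i$.

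Let $\Omega(d,\varepsilon)$ be the supremum of such gaps $\delta>0$, or zero if there are none.

**Theorem 5.1.** *Let $\mathcal M$ be any model satisfying regularity condition A.2. For all $n$,*
$$
R_n(\mathcal M)\ge\tfrac12\,\Omega\big(4n^2,1/(8n)\big).
$$
*There is a constant $C$, depending only on $|\mathcal Z|$ and $\alpha$, such that*
$$
R_n(\mathcal M)\le\tfrac12\,\Omega(d,\varepsilon)+2/n
$$
*whenever $d\ge1$, $\varepsilon\in(0,1]$, and $n\varepsilon^2\ge Cd\log^2(2n/\varepsilon)$. Consequently,*
$$
\lim_{n\to\infty}R_n(\mathcal M)=\tfrac12\inf_{d\ge1,\ \varepsilon>0}\Omega(d,\varepsilon).
$$

The upper bound is a converse to the argument of Robins and Ritov (1997). Whenever uniformly causal estimation is impossible, this can be proved by randomizing independently over finitely many values of the controls. That construction also gives the exact limiting error.

## Appendix A. Regularity Conditions

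Sections 3 and 4 use the following condition.

**Condition A.1.** The sets $\mathcal X$, $\Theta$, $\mathcal T$, and $\{(t,q):q\in\mathcal Q_t\}$, and the map $(\theta,x)\mapsto t_\theta(x)$, are definable in an o-minimal expansion of the real field.

This holds whenever they can be written with finitely many arithmetic operations, inequalities, quantifiers over real numbers, exponentials, and normal distribution functions (Wilkie, 1996; Speissegger, 1999). It covers linear, logit, and probit models. We use three published facts.

- Definable sets and functions are Borel, and a definable family of non-empty sets has a definable selection (van den Dries, 1998, Chapters 3 and 6).
- A definable family of sets has finite VC dimension (ibid., Chapter 5).
- For a uniformly bounded, suitably measurable VC-subgraph class, $\mathbb E\sup_f|\mathbb P_nf-Pf|\le C'/\sqrt n$, with $C'$ independent of $P$ and $n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). A definable family has the required measurability, since it is jointly Borel in its argument and its parameter.

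Section 5 uses only a measurability condition.

**Condition A.2.** For all Borel sets $F_1,\dots,F_n$ of states, the set of $(x_1,\dots,x_n)$ such that some $q\in\mathcal M$ has $q(x_i)\in F_i$ for all $i$ is universally measurable.

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** (i) If $\delta>\omega(\varepsilon)$, any two laws from the two sets in Step 1 are more than $\varepsilon$ apart. Lemma E.1 gives a function $\varphi$ with the required means.

These requirements need only be checked at the laws $Q_q$ that generate the convex hulls. They are therefore a definable condition on $(\varphi,t,t',c,\delta,\varepsilon)$. Select $\varphi$ definably in $(t,t',c,\delta,\varepsilon)$ wherever it exists, and set it to zero elsewhere. The functions
$$
(x,o)\mapsto\varphi_{t_\theta(x),t_\vartheta(x),c}(o),
$$
indexed by $(\theta,\vartheta,c,\delta,\varepsilon)$, form a bounded definable family that does not depend on $n$.

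Take $C=4C'/\alpha$ and $\varepsilon=C/\sqrt n$. By Appendix A and Markov's inequality, with probability at least $1-\alpha$ all sample means in this family are within $\varepsilon/4$ of their expectations. Work on this event, and let $\theta_0$ be a parameter at which Assumption 3.1 holds for the true map.

If $c\le\underline b-\delta/2$, then $Q_{q(X)}\in\mathcal C^+(t_{\theta_0}(X),c+\delta/2)$ almost surely. With $\theta=\theta_0$, the expectation is at least $\varepsilon/2$ for every $\vartheta$. Hence $S(c)\ge\varepsilon/4$.

If $c\ge\overline b+\delta/2$, then with $\vartheta=\theta_0$ the expectation is at most $-\varepsilon/2$ for every $\theta$. Hence $S(c)\le-\varepsilon/4$.

It follows that $\underline b-\delta/2\le\widehat\beta\le\overline b+\delta/2$. Let $\delta$ decrease to $\omega(\varepsilon)$.

(ii) Take $Q^+$ and $Q^-$ as in (3.1). Each is a finite mixture of laws $Q_q$ whose states share a label. Choose a law of $X$ and a partition of $\mathcal X$ into $d$ cells of equal probability. This is possible for the uniform law on $d$ points and for any non-atomic law.

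For each sign, draw a state independently for each cell from the corresponding mixture. By Assumption 3.2, every resulting map lies in $\mathcal M$. Given that $X_1,\dots,X_n$ fall in distinct cells, $O_1,\dots,O_n$ are independent with law $Q^\pm$. The total variation distance between the two laws of the sample is therefore at most
$$
\frac{n^2}{2d}+\mathrm{TV}\big((Q^+)^{\otimes n},(Q^-)^{\otimes n}\big). \tag{B.1}
$$

The second term is at most $n\varepsilon/2$, which is $1/4$ for $\varepsilon=1/(2n)$. If all probabilities are at least $\kappa$, then $\mathrm{KL}(Q^+,Q^-)\le\chi^2(Q^+,Q^-)\le\varepsilon^2/\kappa$. Pinsker's inequality then bounds the second term by $\sqrt{n\varepsilon^2/(2\kappa)}$, which is $1/4$ for $\varepsilon=\sqrt{\kappa/(8n)}$. Take $d=4n^2$ and apply Lemma E.2. ∎

## Appendix C. Proofs for Section 4

Let $\mathcal K_j$ be the convex cone of functions $\psi$ with $\{\psi>0\}\subset\mathcal U_j$ and $\{\psi<0\}\subset\mathcal D_j$. Take a state $q\in\mathcal Q^\kappa$, a function $\psi\in\mathcal K_j$, and probability weights $s$ on $\mathcal S_j$. Put $m=\sum_{z'}s(z')\mu_q(z')$. Since
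$$
\mu_q(z)-\mu_q(z')=\sum_Gq(G)\,(1_G(z)-1_G(z'))\,(\Delta_q(G),1),
$$
we have the following extension of the CHLS decomposition:
$$
\mathbb E_q[\psi(Z)(Y,T)]=\pi_q(\psi)\,m+\sum_Gw_G\,(\Delta_q(G),1), \tag{C.1}
$$
where
$$
w_G=q(G)\sum_{z,z'}\pi_q(z)s(z')\psi(z)(1_G(z)-1_G(z')).
$$
Every summand is non-negative because $G$ is an upper set, and $w_G=0$ for non-compliers. If $\psi(z)\ne0$, then $z$ is comparable with every $z'\in\mathcal S_j$. The definition of $\mathcal Q^\kappa$ thus gives
$$
\sum_Gw_G\ge\kappa^2\min_{z'\in\mathcal S_j}\sum_{z\ne z'}|\psi(z)|. \tag{C.2}
$$

**Proof of Theorem 4.1(i).** We first show that for every strictly positive law $\pi$ there are $j$ and a non-zero $\psi\in V\cap\mathcal K_j$ with $\pi(\psi)=0$.

Let $\psi_j$ split $(\mathcal U_{j+1},\mathcal D_j)$. Then $\psi_0\ge0$ and $\psi_r\le0$, so $\pi(\psi_0)>0>\pi(\psi_r)$. Let $j$ be the first index with $\pi(\psi_j)\le0$. Since $\mathcal U_{j+1}\subset\mathcal U_j$ and $\mathcal D_{j-1}\subset\mathcal D_j$, both $\psi_{j-1}$ and $\psi_j$ lie in $\mathcal K_j$. Hence
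$$
\psi=\pi(\psi_{j-1})\psi_j-\pi(\psi_j)\psi_{j-1}
$$
lies in $V\cap\mathcal K_j$ and has mean zero.

If this function vanishes, then $\psi_j$ is a negative multiple of $\psi_{j-1}$. In that case $\pm\psi_{j-1}\in\mathcal K_j$, so $\psi_{j-1}$ is supported on $\mathcal U_j\cap\mathcal D_j$. Take a function that splits $(\mathcal U_j,\mathcal D_j)$, and subtract the multiple of $\psi_{j-1}$ that makes its mean zero. The result is non-zero and lies in $V\cap\mathcal K_j$.

Now take $Q^\pm$ as in (3.1), with $Z$-marginals $\pi^\pm$. Necessarily $|b|\le1$. Choose $j$ and $\psi$ as above for $\pi^+$, scaled so that $\max|\psi|=1$. The positive and negative parts of $\psi$ have the same $\pi^+$-mean, which is at least $\kappa$. Deleting one point leaves one of these parts intact, so (C.2) is at least $\kappa^3$.

Apply (C.1) to each state in either mixture. For an outcome label, choose $s$ so that $m$ is the common $j$th baseline. For a design label, choose any $s$ and note that $\pi_q(\psi)$ is common to all states. In both cases one factor of $\pi_q(\psi)m$ is constant across the mixture. Its average is therefore $\pi^\pm(\psi)$ times a point of $[0,1]^2$.

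Since $\pi^+(\psi)=0$ and $|\pi^-(\psi)|\le\varepsilon$, we obtain
$$
\mathbb E_{Q^+}[\psi(Z)(Y-bT)]\ge\kappa^3\delta,\qquad \mathbb E_{Q^-}[\psi(Z)(Y-bT)]\le2\varepsilon .
$$
The two expectations differ by at most $2\varepsilon$, so $\delta\le4\varepsilon/\kappa^3$. Theorem 3.1(i) gives the rate. ∎

**Proof of Theorem 4.1(ii).** Fix probability weights $s_i$ with support $\mathcal S_i$. We construct an outcome mixture and a design mixture with the same law of $O$.

*Step 1: a vector orthogonal to $V$.* Let $(\mathcal U,\mathcal D)$ be a pair that is not split. Let $\Xi$ be the set of $\xi\in\mathbb R^{\mathcal Z}$ that are positive on $\mathcal U\setminus\mathcal D$, negative on $\mathcal D\setminus\mathcal U$, and zero on $\mathcal U\cap\mathcal D$. This set is non-empty, convex, and relatively open.

If $\Xi$ missed $V^\perp$, some $\psi\in V$ would satisfy $\sum_z\psi(z)\xi(z)>0$ on $\Xi$ (Rockafellar, 1970, Theorem 11.2). Such a $\psi$ is non-negative on $\mathcal U\setminus\mathcal D$, non-positive on $\mathcal D\setminus\mathcal U$, zero outside $\mathcal U\cup\mathcal D$, and non-zero somewhere outside $\mathcal U\cap\mathcal D$. It would split the pair. Hence there is $\xi\in\Xi\cap V^\perp$.

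*Step 2: the pooled regression.* Choose numbers $m_1<\dots<m_r$, and put $m_0=-\infty$ and $m_{r+1}=\infty$. If the pair is $(\mathcal U_{j+1},\mathcal D_j)$, require $m_j<0<m_{j+1}$. If it is $(\mathcal U_j,\mathcal D_j)$, require $m_j=0$.

Call $z$ an *anchor* if $\mathcal S_i=\{z\}$ for some $i$, and in that case set $f(z)=m_i$. For any other $z$, define
$$
J_z(m)=\big(\max\{m_i:z\in\mathcal U_i\},\ \min\{m_i:z\in\mathcal D_i\}\big),
$$
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. This interval is non-empty, because $z\in\mathcal U_i\cap\mathcal D_{i'}$ implies $i<i'$ when $z$ is not an anchor. It lies in $(0,\infty)$ if $z\in\mathcal U$, lies in $(-\infty,0)$ if $z\in\mathcal D$, and contains zero otherwise.

We can therefore choose $f(z)\in J_z(m)$ with the same sign as $\xi(z)$, taking $f(z)=0$ if $\xi(z)=0$. The signs also agree at the anchors. Let $\bar\pi(z)$ be proportional to $\xi(z)/f(z)$, reading $0/0$ as one. Then $\bar\pi$ is a strictly positive law and
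$$
\bar\pi(f\psi)=0\quad\text{for all }\psi\in V. \tag{C.3}
$$

Let $N$ be the number of upper sets, including $\emptyset$ and $\mathcal Z$, and let $p(z)$ be the fraction that contain $z$. For $\gamma>0$, put $g=f-\gamma p$ and $m_i'=m_i-\gamma s_i(p)$. Fix $\gamma$ so small that $m'$ is strictly increasing and $g(z)\in J_z(m')$ at every non-anchor.

*Step 3: the outcome mixture.* Call a function $e$ on $\mathcal Z$ *admissible* if it is non-decreasing and $s_i(e)=m_i'$ for all $i$. Admissible functions form a non-empty convex set. We claim that for every non-anchor $u$ and every $v\in J_u(m')$, some admissible $e$ has $e(u)=v$.

If all $\mathcal S_i$ are singletons, the prescribed values are non-decreasing on $\{a_1,\dots,a_r,u\}$. Let $e(z)$ be the largest value prescribed at a point $\preceq z$, or the smallest prescribed value if there is no such point.

Otherwise $r=1$. If $v=m_1'$, take $e$ constant. If $v>m_1'$, then $u\notin\mathcal D_1$, so $H=\{z:z\succeq u\}$ has $s_1(H)<1$. If $v<m_1'$, the same holds for $H=\{z:z\preceq u\}$. In either case, take
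$$
e=m_1'+(v-m_1')\,\frac{1_H-s_1(H)}{1-s_1(H)}.
$$
This proves the claim.

By interpolating between two admissible functions, we obtain, for each non-anchor $u$, admissible functions $e_u$ that depend affinely on their value $v_u=e_u(u)$ in a neighborhood of $g(u)$. For each anchor $u$, fix any admissible $e_u$.

Give the index $u\in\mathcal Z$ probability $\bar\pi(u)$, and let $\pi_u=(1-\eta)1_{\{u\}}+\eta\bar\pi$. The average of $\pi_u$ is $\bar\pi$, and the average of $\pi_u(z)e_u(z)$ is
$$
\bar\pi(z)\Big[(1-\eta)e_z(z)+\eta\sum_u\bar\pi(u)e_u(z)\Big].
$$
At an anchor, the bracket equals $g(z)$. At the other points, the brackets form an affine function of $(v_u)$ that tends to the identity as $\eta\to0$. For small $\eta>0$, we can thus choose $(v_u)$ near $(g(u))$ so that every bracket equals $g(z)$.

*Step 4: the design mixture.* Give $\sigma=\pm1$ probability $1/2$ each, and put
$$
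\pi_\sigma=\bar\pi\,(1+\sigma\zeta f),\qquad e_\sigma=\sigma/\zeta-\gamma p .
$$
For small $\zeta>0$, (C.3) shows that each $\pi_\sigma$ is a strictly positive law with the same $V$-moments as $\bar\pi$. The average of $\pi_\sigma$ is $\bar\pi$, and the average of $\pi_\sigma e_\sigma$ is $\bar\pi g$. These averages agree with those in Step 3.

*Step 5: potential outcomes.* In both mixtures, replace each $e$ by $\tau(e+\gamma p/2)$ for a small $\tau>0$, and put $\delta_0=\tau\gamma/2$. The averages still agree. Each new function can be written as
$$
e=bp+a+\sum_{G\ne\emptyset,\mathcal Z}c_G1_G,\qquad c_G\ge0.
$$
In the outcome mixture this holds with $b=\delta_0$, because a non-decreasing function is a constant plus a non-negative combination of indicators of its upper level sets. In the design mixture it holds with $b=-\delta_0$ and all $c_G=0$.

Form a state from $(\pi,e)$ by giving each group probability $1/N$. Let the means of $(Y(0),Y(1))$ be

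- $(1/2,\ 1/2+b)$ for never-takers;
- $(1/2,\ 1/2+b+Nc_G)$ for a complier group $G$;
- $(1/2+Na,\ 1/2+Na+b)$ for always-takers.

For small $\tau$, these means lie in $(0,1)$. All effects are at least $\delta_0$ in the outcome mixture and equal $-\delta_0$ in the design mixture. Given $Z=z$,
$$
\mathbb P(T=1)=p(z),\quad \mathbb P(T=1,Y=1)=\frac{p(z)}2+e(z),\quad \mathbb P(T=0,Y=1)=\frac{1-p(z)}2 .
$$
The law of $O$ is linear in $(\pi,\pi e)$, so it is the same in the two mixtures.

Since $\mu_q=(1/2+e,p)$, the states in the first mixture share their baselines. Those in the second share their $V$-moments. There are finitely many states, each has $\pi>0$, and $p(z')-p(z)\ge1/N$ for $z\prec z'$. All of them therefore lie in $\mathcal Q^{\kappa_0}$ for some $\kappa_0>0$.

Thus $\omega(0)\ge2\delta_0$, and Theorem 3.1(ii) gives $R_n\ge\delta_0$. The second term in (B.1) is zero here, so letting $d\to\infty$ proves the claim about error probabilities. Assumption 3.2 was needed only for the two labels constructed above. ∎

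**Proof of Corollary 4.1.** Here $V$ consists of polynomials of degree at most $k$. A function splitting $(\mathcal U_1,\emptyset)$ vanishes at the $\max\mathcal S_1$ points below $\mathcal U_1$, so its degree is at least $\max\mathcal S_1$. The product of $z-y$ over those points attains this degree. Symmetrically, splitting $(\emptyset,\mathcal D_r)$ requires degree exactly $K-\min\mathcal S_r$.

If $\mathcal S_j=\{a_j\}$, then $z-a_j$ splits $(\mathcal U_j,\mathcal D_j)$. If $|\mathcal S_1|\ge2$, any function splitting $(\mathcal U_1,\emptyset)$ also splits $(\mathcal U_1,\mathcal D_1)$.

For $1\le j<r$, a function splitting $(\mathcal U_{j+1},\mathcal D_j)$ is divisible by $F(z)=\prod_{a_j<y<a_{j+1}}(z-y)$. If $g_j$ is odd, $F$ splits the pair. If $g_j$ is even, $F$ is positive at both $a_j$ and $a_{j+1}$, so no scalar multiple of it splits the pair. In that case $(z-a_j)F(z)$ does. ∎

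**Proof of Corollary 4.2.** A non-zero affine function on $\{0,1\}^\ell$ is non-zero on at least half of the points. Splitting therefore requires $|\mathcal U_1|,|\mathcal D_1|\ge2^{\ell-1}$. The coordinatewise maximum of $\mathcal S_1$ then has at most one non-zero entry, and its coordinatewise minimum has at least $\ell-1$. Only the stated cases remain. For $\mathcal S_1=\{(1,0)\}$, the functions $z_1$ and $z_2-1$ split the three pairs. The other case is symmetric. ∎

**Proof of Corollary 4.3.** The conditional means of $A(Z)$ and $B(Z)$ are bounded away from zero. The population objective is thus strictly concave and has a unique maximizer $\theta_0$. By Theorem 2.7 of Newey and McFadden (1994), $\widehat\theta\to_p\theta_0$.

Put $\psi_x=A-(A+B)\Lambda(x^\top\theta_0)\in\mathcal K_1$ and $W=\psi_X(Z)$. Apply (C.1) given $X$, with the weights defining $m_1(X)$. If $m_1$ is linear, the term $\mathbb E[W\mid X]m_1(X)$ has mean zero by the first-order condition $\mathbb E[XW]=0$. If the logit form is correct, then $\mathbb E[W\mid X]=0$, and any weights may be used. In both cases,
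$$
\mathbb E[W(Y,T)]=\mathbb E\sum_Gw_G(X)\,(\Delta_{q(X)}(G),1),\qquad w_G\ge0 .
$$

The right side of (C.2) is positive. Indeed, if $|\mathcal S_1|\ge2$, then $A$ and $B$ have disjoint supports, so $\psi_x$ takes both signs. If $\mathcal S_1=\{a_1\}$, their supports overlap at most at $a_1$, and one of them contains another point. Hence $\mathbb E[WT]>0$. Since $\Lambda$ is Lipschitz, the estimator converges to $\mathbb E[WY]/\mathbb E[WT]$. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** *Lower bound.* Take a reversal of size $d$ and tolerance $\varepsilon$. Let $X=x_\iota$, where $\iota$ is uniform on $\{1,\dots,d\}$, and reveal $\iota$ to the statistician.

For each sign, draw $Q_i\in L_i^\pm$ independently over $i$. Choose the probabilities so that the means $\bar Q_i^+$ and $\bar Q_i^-$ are within $\varepsilon$. Then take a map in $\mathcal M$ supplied by property 2 or 3.

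Replacing its conditional laws by the $Q_i$ changes the law of the sample by at most $n\varepsilon/2$ in total variation. After this replacement, observations with distinct indices are conditionally independent with laws $\bar Q_i^\pm$. The two laws of the sample are thus within $3n\varepsilon/2+n^2/(2d)$. For $d=4n^2$ and $\varepsilon=1/(8n)$, this is $5/16$, and Lemma E.2 applies.

*Upper bound.* Put $J=|\mathcal O|$ and $\delta=\Omega(d,\varepsilon)+1/n$. Round each law on $\mathcal O$ to an $\varepsilon/4$-net $\mathcal N$ of the simplex, with $|\mathcal N|\le(9/\varepsilon)^J$. Condition on $X_1,\dots,X_n$, and fix $c$ in the grid $\{-1,-1+1/n,\dots,1\}$.

Let $\mathcal W^+\subset\mathcal N^n$ contain the rounded sequences $(Q_{q(X_i)})_{i\le n}$ of all $q\in\mathcal M$ with $\underline\Delta(q(X_i))\ge c+\delta/2$ for every $i$. Define $\mathcal W^-$ in the same way using $\overline\Delta(q(X_i))\le c-\delta/2$. Regard $\mathcal W=\mathcal W^+\times\mathcal W^-$ as a set of words over the alphabet $\mathcal A=\mathcal N^2$.

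Call a non-empty set of at most $2J$ letters an *edge* if the convex hulls of its first and second components are within $\varepsilon$. A cube of size $d$ in the sense of Lemma E.3 would give a reversal of gap $\delta$, with $L_i^\pm$ the two projections of the $i$th edge. Since $\delta>\Omega(d,\varepsilon)$, there is no such cube.

Lemma E.3 assigns to each $(w^+,w^-)\in\mathcal W$ a transcript that records at most $M\le C_1d\log(2n/\varepsilon)$ positions. There are at most $\exp\{C_2d\log^2(2n/\varepsilon)\}$ transcripts, where $C_1$ and $C_2$ depend only on $J$. At each unrecorded position $i$, the transcript determines a list that contains $(w_i^+,w_i^-)$ and contains no edge.

By Carathéodory's theorem, the convex hulls of the two projections of this list are more than $\varepsilon$ apart. Let $\varphi_i$ separate them as in Lemma E.1, and define
$$
S_c(w^+,w^-)=\sum_{i\text{ unrecorded}}\varphi_i(O_i).
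$$
This statistic depends on the pair of words only through its transcript. *Accept* $c$ if there is $w^+\in\mathcal W^+$ such that $S_c(w^+,w^-)>0$ for all $w^-\in\mathcal W^-$.

Suppose that $c\le\underline b-\delta/2$. The rounded true sequence $w^+$ then lies in $\mathcal W^+$. For every $w^-$, each summand of $S_c(w^+,w^-)$ has conditional mean at least $\varepsilon/2-\varepsilon/4$ and lies in an interval of length two. For $C$ large, $M\le n/2$. Hoeffding's inequality gives
$$
\mathbb P\big(S_c(w^+,w^-)\le0\mid X_1,\dots,X_n\big)\le e^{-n\varepsilon^2/128}.
$$
A union bound over transcripts shows that $c$ is accepted except with probability at most
$$
\exp\{C_2d\log^2(2n/\varepsilon)-n\varepsilon^2/128\}.
$$
If $c\ge\overline b+\delta/2$, the same argument with the true sequence as $w^-$ shows that $c$ is rejected, with the same error bound.

For $C$ large, these conclusions hold at all $2n+1$ grid points with probability at least $1-\alpha$. Let $\widehat\beta$ be the largest accepted point, or $-1$ if there is none. It is measurable by Condition A.2, since it depends on the controls only through finitely many sets of words. On the preceding event,
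$$
\underline b-\delta/2-1/n\le\widehat\beta\le\overline b+\delta/2 .
$$
This proves the upper bound.

Finally, the lower bound is at least $\frac12\inf_{d,\varepsilon}\Omega(d,\varepsilon)$ for every $n$. The upper bound applies to each fixed $(d,\varepsilon)$ for all large $n$. The formula for the limit follows. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1.** *Let $\varepsilon\in(0,1]$, and let $\mathcal C^+,\mathcal C^-$ be convex sets of laws on $\mathcal O$ with $\|Q^+-Q^-\|_1\ge\varepsilon$ for all $Q^\pm\in\mathcal C^\pm$. There is $\varphi:\mathcal O\to[-2,2]$ with $\max\varphi-\min\varphi\le2$ whose mean is at least $\varepsilon/2$ on $\mathcal C^+$ and at most $-\varepsilon/2$ on $\mathcal C^-$.*

**Proof.** If either set is empty, take a constant $\pm1$. Otherwise, separate $\mathcal C^+-\mathcal C^-$ from the open $\ell_1$-ball of radius $\varepsilon$. This gives $a$ with $\|a\|_\infty=1$ and $a^\top(Q^+-Q^-)\ge\varepsilon$ for all such pairs. Subtract from $a$ the midpoint of $\inf_{\mathcal C^+}a^\top Q$ and $\sup_{\mathcal C^-}a^\top Q$. ∎

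**Lemma E.2.** *Suppose that two finitely supported priors on $\mathcal P(\mathcal M)$ satisfy $I(P)\subset[b+\delta,\infty)$ and $I(P)\subset(-\infty,b]$, respectively. If the induced laws of the sample have total variation distance less than $1/2$, then $R_n(\mathcal M)\ge\delta/2$.*

**Proof.** If an estimator had error at most $\rho<\delta/2$ with probability at least $1-\alpha$, the event $\{\widehat\beta>b+\delta/2\}$ would have probability at least $3/4$ under the first prior and at most $1/4$ under the second. ∎

For the last lemma, let $\mathcal A$ be a finite alphabet, and let $k\ge2$. Designate some non-empty subsets of $\mathcal A$ of size at most $k$ as *edges*. A *cube* of $\mathcal W\subset\mathcal A^n$ is a set of positions $H$, together with an edge $E_i$ for each $i\in H$, such that the projection of $\mathcal W$ on $H$ contains $\prod_{i\in H}E_i$. Its size is $|H|$. The empty cube belongs to $\mathcal W$ exactly when $\mathcal W\ne\emptyset$.

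**Lemma E.3.** *Suppose that $\mathcal W$ has no cube of size $d$, and put $M=kd\log(1+n|\mathcal A|^k)$. Each $w\in\mathcal W$ can be assigned a transcript, consisting of at most $M$ pairs $(i,w_i)$, with the following property. At each unrecorded position $i$, the transcript determines a list $L_i\subset\mathcal A$ that contains $w_i$ and contains no edge. There are at most $(1+n|\mathcal A|)^M$ transcripts.*

**Proof.** For $\mathcal V\subset\mathcal W$, let $\Phi_i(\mathcal V)$ count the cubes of $\mathcal V$ that use only positions in $\{i,\dots,n\}$. Let $\mathcal V_{i,u}=\{v\in\mathcal V:v_i=u\}$.

Fix an edge $E$. Among the cubes counted by $\Phi_{i+1}(\mathcal V)$, suppose that $N_1$ are cubes of $\mathcal V_{i,u}$ for every $u\in E$ and that $N_2$ are not. Each cube of the first kind extends to position $i$ with the edge $E$. Hence $\Phi_i(\mathcal V)\ge2N_1+N_2$, and
$$
\frac1{|E|}\sum_{u\in E}\Phi_{i+1}(\mathcal V_{i,u})\le N_1+(1-1/k)N_2\le(1-1/k)\,\Phi_i(\mathcal V).
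$$
It follows that the list
$$
L_i(\mathcal V)=\{u:\Phi_{i+1}(\mathcal V_{i,u})>(1-1/k)\Phi_i(\mathcal V)\}
$$
contains no edge.

Given $w$, start with $\mathcal V=\mathcal W$ and read the positions in order. If $w_i\in L_i(\mathcal V)$, leave $\mathcal V$ unchanged. Otherwise, record $(i,w_i)$ and replace $\mathcal V$ by $\mathcal V_{i,w_i}$. The transcript determines every set $\mathcal V$ and hence every list.

The count $\Phi_i(\mathcal V)$ never increases along this process, and each record multiplies it by at most $1-1/k$. It remains at least one because $w\in\mathcal V$. It starts at no more than $(1+n|\mathcal A|^k)^d$, because all cubes have size less than $d$. There are therefore at most $M$ records, which also gives the bound on the number of transcripts. ∎
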